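\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The critical tail exponent in density deconvolution with dominating bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deconvolution of a density whose characteristic function decays like $\exp(-\alpha|u|^r)$ from a noise whose characteristic function decays like $\exp(-\beta|u|^s)$, where $r<s\le2$. Butucea and Tsybakov found the exact minimax risk by means of heavy-tailed least favourable densities. We ask how light the tails must be before their rate can be improved. Under a bound on $E\exp(\lambda|X|^q)$, the critical exponent is $q_*=2-r$ for normal noise and $q_*=\max(r,s-r)/(s-1)$ for stable noise with $1<s<2$. For stable noise with $s\le1$ it is infinite. Below $q_*$ the kernel estimator remains sharp minimax, and we find the exact constant. For $q_*\le q<s/(s-1)$ the characteristic function can be recovered beyond the usual cut-off, on a band whose width we determine with its exact constant, given in general by the Riemann zeta function. Above $q_*$ this reduces the risk by more than any power of $\log n$, and in $\LL_2$ no kernel estimator achieves the reduction. The results cover both the pointwise and the $\LL_2$-risk.
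\end{abstract}

\noindent{\bf Short title:} Critical tails in density deconvolution

\section{Introduction}

Let the observations be
\[
Y_i=X_i+\e_i,\qquad i=1,\dots,n,
\]
where all the variables on the right are independent, the $X_i$ have an unknown density $f$, and the $\e_i$ have a known density $f^\e$. We wish to estimate $f$. Write $\Phi^g(u)=\int g(x)e^{-iux}dx$ and $\Phi^\e=\Phi^{f^\e}$. For $\alpha,r>0$ put
\[
\|g\|_*^2=\frac1{2\pi}\int|\Phi^g(u)|^2e^{2\alpha|u|^r}du,
\]
and let $\mathcal A_{\alpha,r}(L)$ be the set of densities with $\|f\|_*^2\le L$.

Suppose that $|\Phi^\e(u)|$ behaves like $\exp(-\beta|u|^s)$ with $r<s\le 2$. Define $U=U_n$ by
\begin{equation}\label{U}
2\beta U^s+2\alpha U^r=\log n-(\log\log n)^2,
\end{equation}
so that $U\sim(\log n/2\beta)^{1/s}$, and set
\[
a=\alpha U^r,\qquad \mu=\alpha rU^{r-1},\qquad \kappa=\beta sU^{s-1}.
\]
Butucea and Tsybakov (2004) proved that the minimax squared risks on $\mathcal A_{\alpha,r}(L)$, at a point and in $\LL_2$, are equivalent to
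\[
\varphi_n^2=\frac{L}{2\pi\mu}e^{-2a}\qquad\text{and}\qquad\varphi_n^2(\LL_2)=Le^{-2a}
\]
respectively. Both are attained by the kernel estimator that discards the frequencies above $U$.

Their lower bound perturbs a widely spread stable density of infinite variance. Many of the densities that motivate the class, such as the normal, logistic and Gumbel densities, have exponentially small tails. How light must the tails be before one can do better? To answer this we consider the class
\[
\F=\Big\{f\in\mathcal A_{\alpha,r}(L):\ \int e^{\lambda|x|^q}f(x)dx\le M\Big\},\qquad \lambda>0,\ q>0,\ M>1.
\]
Let $L_0$ be the infimum of $\|f\|_*^2$ over all densities satisfying this moment bound. It is finite and tends to $0$ as $M\to\infty$ (Lemma \ref{class}). The noise will satisfy one of two assumptions.

\medskip
{\bf Assumption (N1).} {\it $\Phi^\e(u)=\exp(-\beta u^2)$. In this case $s=2$.}

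\medskip
{\bf Assumption (N2).} {\it There are $0<s\le2$, $1<p\le4$ and positive constants $\beta,\gamma,u_0,c,C$ such that, on $\R$,
\[
|\Phi^\e(u)|\ge c(1+|u|)^{-\gamma}e^{-\beta|u|^s},\qquad c\le(1+|x|)^pf^\e(x)\le C.
\]
For $|u|\ge u_0$, $\Phi^\e$ is twice continuously differentiable, and it and its first two derivatives are bounded in modulus by $C|u|^\gamma e^{-\beta|u|^s}$.}

\medskip
Assumption (N2) covers the symmetric stable laws with $s<2$. With $s=2$ it covers a normal error to which a Cauchy outlier is added with a probability in $(0,1)$. Throughout the paper we suppose that (N1) or (N2) holds and that
\begin{equation}\label{standing}
0<r<s,\qquad q(s-1)<s,\qquad L>L_0 .
\end{equation}

The maximal risks of an estimator $T_n$ are
\[
\sup_{f\in\F}E_f|T_n(x)-f(x)|^2\quad(x\in\R\text{ fixed})\qquad\text{and}\qquad\sup_{f\in\F}E_f\|T_n-f\|_2^2 .
\]
We denote either of them by $R_n(T_n)$, and write $\psi_n$ for $\varphi_n$ in the first case and for $\varphi_n(\LL_2)$ in the second. The answer to our question is the exponent
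\begin{equation}\label{qstar}
q_*=\begin{cases}2-r&\text{under (N1)},\\ \max(r,s-r)/(s-1)&\text{under (N2) with } s>1,\\ \infty&\text{under (N2) with } s\le1.\end{cases}
\end{equation}
For $q<q_*$ the tail condition only replaces $L$ by $L-L_0$. For $q\ge q_*$ the cut-off moves from $U$ to $U+D\lambda\kappa^{q-1}$, with an explicit constant $D>0$. Two effects contribute to $D$. First, the difference of two densities in $\F$ must have light tails. Second, under normal noise the observations have light tails as well, so that their empirical distribution fluctuates very little far from the origin. The second effect is absent under (N2), and this is why (\ref{qstar}) depends on more than the decay of $\Phi^\e$.

Fast rates for supersmooth densities go back to Pensky and Vidakovic (1999), who imposed a tail restriction but obtained rates slower than $\varphi_n(\LL_2)$. Comte, Rozenholc and Taupin (2006) gave adaptive estimators, and Lacour (2006) made the upper rates explicit for all $r,s$. Sacko (2020) recovered the classical rates with Hermite projections. Moment conditions are known to affect the minimax rate when $\Phi^\e$ has zeros: there they serve to restore the standard rate, see Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). Here $\Phi^\e$ has no zeros, and the tail condition improves on the standard rate.

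The idea that spatial concentration permits extrapolation of a Fourier transform is classical. Meister (2007) used it to deconvolve compactly supported densities. Batenkov, Demanet and Mhaskar (2019) studied extrapolation of entire functions seen through a rapidly decaying window, with deterministic errors. Wager (2015) analysed local perturbations of a normal density under normal noise. Compact support and normal tails lie outside (\ref{standing}) when the noise is normal. In our range the tails are heavier, the cut-off moves only by $o(U)$, and the characteristic function need not even be analytic as a consequence of the tail condition, since $q_*<1$ is possible. To our knowledge neither the threshold (\ref{qstar}) nor the size of this move has been considered before.

Our estimator adapts the Carleman--Goluzin--Krylov formula for analytic continuation (see Aizenberg (1993)). The lower bound follows the two-hypotheses scheme of Butucea and Tsybakov (2004) and uses their exponential frequency profile. The new step is to localize the perturbation in space at the least possible cost in frequency.

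\section{An extrapolation estimator, its bias and variance}

The letters $c,C$ denote positive constants that do not depend on $n$. We often use the fact that for every $c>0$ there is $C$ such that
\begin{equation}\label{tri}
|x+x'|^q\le(1+c)|x|^q+C|x'|^q .
\end{equation}
Put $\rho=s/(s-1)$ if $s>1$ and $\rho=q+2$ if $s\le1$, and let $\rho'=\rho/(\rho-1)$. Then $\rho\ge2$, $\rho>q$ and $\rho'>r$. By Lemma \ref{omega} there is an even entire function $\omega$ with $\omega(0)=1$, $\omega''(0)<0$, $0\le\omega(t)<1$ for real $t\ne0$, and
\begin{equation}\label{om}
|\omega(t+iy)|\le Ce^{-c|t|^\rho+C|y|^\rho},\qquad|\Phi^\omega(u)|\le Ce^{-c|u|^{\rho'}} .
\end{equation}
Under (N1) we take $\omega(z)=e^{-z^2/2}$. Let $\omega_b(z)=\omega(z/b)/(b\int\omega)$.

Call a pair $v=(v_0,v_1)$ of functions on $\R$ \emph{admissible} if both are continuous, even, nonnegative, nondecreasing in $|t|$ and $O(1+|t|^q)$. The harmonic function in the strip $0<y<1$ with these boundary values is
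\[
h_v(t+iy)=v_0*\Pi_y(t)+v_1*\Pi_{1-y}(t),\qquad\Pi_y(t)=\frac{\sin\pi y}{2(\cosh\pi t-\cos\pi y)},
\]
where $\int\Pi_y=1-y$ (Widder (1961)). Let $F_v$ be the analytic function with real part $h_v$ that is real on the imaginary axis. Passing to the limit in $\Pi_y/y$ and $\Pi_{1-y}/y$ as $y\to0$ leads to the quantity
\[
D(v)=\int\frac{\pi v_0(t)\,dt}{4\sinh^2(\pi t/2)}+\int\frac{\pi v_1(t)\,dt}{4\cosh^2(\pi t/2)} .
\]

Set $\theta=1/2$ under (N1) and $\theta=0$ under (N2). If $q<q_*$, put $\Delta=0$. If $q\ge q_*$, put $N=\lambda\kappa^q$, $\nu=\lim a/N\in[0,\infty]$, and
\begin{equation}\label{Delta}
D=D\big((|t|^q-\nu)_+,\ \theta|t|^q\big),\qquad\Delta=DN/\kappa=D\lambda\kappa^{q-1}.
\end{equation}
Here $\nu=0$ means $q(s-1)>r$. Since also $q(s-1)\ge s-r$, this forces $q>1$. The value $\nu=\infty$ occurs only under (N1). Hence $0<D<\infty$. Moreover, $N$ is a positive power of $U$ times a constant, and (\ref{standing}) gives
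\begin{equation}\label{scales}
N=o(U^s),\quad\Delta=o(U),\quad\Delta^s=o(N),\quad\mu\Delta=o(N).
\end{equation}

In the rest of this section $q\ge q_*$, so that $s>1$ and $\rho'=s$. Fix $\eta\in(0,1)$, put $V=U+(1-\eta)\Delta$, and let
\[
v_0(t)=((1-2\delta)|t|^q-\nu)_+,\qquad v_1(t)=\theta(1-2\delta)|t|^q .
\]
By Fatou's lemma we can fix $\delta,y_0\in(0,1/2)$ so small that $h_v(iy_0)\ge(1-\eta/2)Dy_0$. Let $\Gamma_y$ be the line $\Im z=y$, oriented to the right. Define
\[
\Omega(z)=\exp\{-NF_v(z/\kappa)-i(V-U)z\},\qquad
\Psi(w)=\frac1{2\pi i\,\Omega(w)}\int_{\Gamma_{\kappa y_0}}\frac{\Omega(z)\,dz}{z-w}
\]
for $0<\Im z<\kappa$ and $w\in\Gamma_0\cup\Gamma_\kappa$. On these two lines $\Omega$ stands for the boundary values of this bounded analytic function.

Since $\Pi_y$ is even and decreasing in $|t|$, we have $h_v(t+iy_0)\ge h_v(iy_0)$. Also $h_v(t+iy_0)\ge c|t|^q$ for large $|t|$. Therefore $|\Omega(\kappa t+i\kappa y_0)|\le\exp(-cN(1+|t|^q))$, and Minkowski's inequality yields, for large $n$,
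\begin{equation}\label{quench}
\int_{\Gamma_0\cup\Gamma_\kappa}|\Omega\Psi|^2\le e^{-cN}.
\end{equation}

Next we isolate the frequencies near a given $u$. Take $b=\kappa N^{-1/\rho}/\log U$. Then $b\to\infty$ and, for all constants $c,C$,
\begin{equation}\label{b}
\sup_x\big(C|x|^q-c|x/b|^\rho\big)=o(N),\qquad\sup_\xi\big(C\mu|\xi|-c|b\xi|^s\big)=o(N).
\end{equation}
For the first relation substitute $x=\kappa t$. The second supremum is of order $(\mu/b)^\rho=N(\mu\kappa^{-1}\log U)^\rho$. Consider the entire function
\begin{equation}\label{gu}
g_u(z)=\int\omega_b(z-x)e^{-iux}f(x)dx=\frac1{2\pi}\int e^{i\xi z}\Phi^{\omega_b}(\xi)\Phi^f(u+\xi)d\xi .
\end{equation}
Its integral over any horizontal line is $\Phi^f(u)$. For fixed $n$, $f\in\F$ and $0\le y\le\kappa$, inequality (\ref{tri}) shows that
\[
g_u(x+iy)=O\big(e^{-(1-\delta)\lambda|x|^q}\big),\qquad1/\Omega(x+iy)=O\big(e^{(1-3\delta/2)\lambda|x|^q}\big).
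\]
Thus Cauchy's formula in the strip applies to $g_u/\Omega$. Multiplying it by $\Omega$ and integrating over $\Gamma_{\kappa y_0}$ we obtain
\begin{equation}\label{carleman}
\Phi^f(u)=\int_{\Gamma_\kappa}g_u\Psi-\int_{\Gamma_0}g_u\Psi .
\end{equation}

We estimate the first integral without bias and drop the second. Let
\[
\hat\Phi(u)=\frac1{n\Phi^\e(u)}\sum_{j=1}^ne^{-iuY_j},
\]
and let $\hat g_u$ be the last expression in (\ref{gu}) with $\hat\Phi$ in place of $\Phi^f$. Put
\[
\tilde\Phi(u)=\hat\Phi(u)\quad(0\le u\le U-\Delta),\qquad\tilde\Phi(u)=\int_{\Gamma_\kappa}\hat g_u\Psi\quad(U-\Delta<u\le V),
\]
and $\tilde\Phi(-u)=\overline{\tilde\Phi(u)}$. Our estimator is
\begin{equation}\label{est}
\tilde f_n(x)=\frac1{2\pi}\int_{-V}^Ve^{iux}\tilde\Phi(u)du .
\end{equation}
It is linear in the empirical measure and does not depend on $L$ or $M$. The next two propositions control the bias and the variance of $\tilde\Phi$. Both hold uniformly in $f\in\F$ and $U-\Delta\le u\le V$.

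\begin{proposition}\label{bias}
If $q\ge q_*$, then $\int_{\Gamma_0}|g_u/\Omega|^2\le e^{-2a+o(N)}$.
\end{proposition}

\begin{proof}
We have $|U+t|^r\ge U^r-2U^{r-1}|t|$ for all real $t$, so $\alpha|u+\xi|^r\ge a-C\mu(\Delta+|\xi|)$. By the Cauchy--Schwarz inequality, (\ref{om}), (\ref{scales}) and (\ref{b}),
\[
|g_u(x)|^2\le\frac L{2\pi}\int|\Phi^{\omega_b}(\xi)|^2e^{-2\alpha|u+\xi|^r}d\xi\le e^{-2a+o(N)} .
\]
The first expression in (\ref{gu}), with (\ref{tri}) and (\ref{b}), gives $|g_u(x)|\le Me^{-(1-\delta)\lambda|x|^q+o(N)}$. Together,
\[
\log|g_u(x)|\le-a-((1-\delta)\lambda|x|^q-a)_++o(N).
\]
Either $a=\nu N+o(N)$, or $\nu=\infty$ and $v_0=0$. In both cases
\[
-\log|\Omega(x)|=Nv_0(x/\kappa)\le((1-2\delta)\lambda|x|^q-a)_++o(N).
\]
Hence $|g_u/\Omega|\le e^{-a+o(N)}$ on $\R$, with an extra factor $e^{-\delta\lambda|x|^q}$ for $|x|\ge Ca^{1/q}$. Integration proves the claim.
\end{proof}

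\begin{proposition}\label{var}
If $q\ge q_*$, then $E_f\int_{\Gamma_\kappa}|(\hat g_u-g_u)/\Omega|^2\le e^{-2a+o(N)}$.
\end{proposition}

\begin{proof}
We have $E_f\hat g_u=g_u$ and
\[
\hat g_u(x+i\kappa)=\frac1n\sum_je^{-iuY_j}k_u(x-Y_j),\qquad\Phi^{k_u}(\xi)=\frac{e^{-\kappa\xi}\Phi^{\omega_b}(\xi)}{\Phi^\e(u+\xi)} .
\]
The expectation in question is therefore at most
\[
\frac{e^{-2\kappa(V-U)}}n\,E_f\!\int|k_u(x)|^2e^{2\theta(1-2\delta)\lambda|x+Y_1|^q}dx
\le\frac{Ce^{-2\kappa(V-U)}}n\int|k_u(x)|^2e^{C\theta|x|^q}dx .
\]
Under (N1) the last step uses (\ref{tri}), the moment bound, and $Ee^{C|\e_1|^q}<\infty$. Since $u\le V$ and $n^{-1}e^{2\beta U^s}\le e^{-2a}$, it is enough to bound the last integral by $\exp(2\beta U^s+2\kappa(u-U)+o(N))$.

Under (N2), $\theta=0$. For $1<s\le2$ and all real $t$ we have $\beta|U+t|^s\le\beta U^s+\kappa t+C|t|^s$. Consequently
\[
|\Phi^{k_u}(\xi)|\le U^C\exp\{\beta U^s+\kappa(u-U)+C\Delta^s+C|\xi|^s-c|b\xi|^s\},
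\]
and Plancherel's formula with (\ref{scales}) gives the bound.

Under (N1), $\Phi^{k_u}(\xi)=\exp\{\beta u^2+2\beta(u-U)\xi-(b^2-2\beta)\xi^2/2\}$. Inverting this transform we find
\[
|k_u(x)|\le\exp\{\beta U^2+\kappa(u-U)+C\Delta^2-x^2/(2b^2)\},
\]
and the bound follows from (\ref{scales}) and (\ref{b}).
\end{proof}

\section{The enlarged band and upper bounds for the risks}

On the whole band $[-V,V]$ the error of $\tilde\Phi$ is much smaller than $\psi_n$.

\begin{proposition}\label{band}
If $q\ge q_*$, there is $c>0$ such that, for large $n$,
\[
\sup_{f\in\F}\sup_{|u|\le V}E_f|\tilde\Phi(u)-\Phi^f(u)|^2\le e^{-2a-cN}.
\]
\end{proposition}

\begin{proof}
For $|u|\le U-\Delta$ the error is at most $U^Cn^{-1}e^{2\beta(U-\Delta)^s}\le e^{-2a-2DN+o(N)}$. For $U-\Delta<u\le V$, formula (\ref{carleman}) gives
\[
\tilde\Phi(u)-\Phi^f(u)=\int_{\Gamma_\kappa}\frac{\hat g_u-g_u}\Omega\,\Omega\Psi+\int_{\Gamma_0}\frac{g_u}\Omega\,\Omega\Psi .
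\]
Apply the Cauchy--Schwarz inequality, (\ref{quench}), and Propositions \ref{bias} and \ref{var}.
\end{proof}

Let $\hat f_n(x)=(2\pi)^{-1}\int_{-U}^Ue^{iux}\hat\Phi(u)du$ be the kernel estimator of Butucea and Tsybakov.

\begin{theorem}\label{upper}
For both risks, $R_n(\hat f_n)\le(1-L_0/L+o(1))\psi_n^2$. If $q\ge q_*$, the estimator (\ref{est}) satisfies
\[
R_n(\tilde f_n)\le(1-L_0/L+o(1))\,\psi_n^2\exp\{-2(1-\eta+o(1))\mu\Delta\}.
\]
The pointwise bounds are uniform in $x$.
\end{theorem}

\begin{proof}
By Lemma \ref{class}(ii), the frequencies $|u|>V$ contribute at most $(L-L_0+o(1))e^{-2\alpha V^r}$ to the squared $\LL_2$-error. By the Cauchy--Schwarz inequality, the square of their contribution at a point is at most
\[
\frac{L-L_0+o(1)}{2\pi}\int_{|u|>V}e^{-2\alpha|u|^r}du=\frac{L-L_0+o(1)}{2\pi\mu}e^{-2\alpha V^r},
\]
because $V\sim U$. Moreover $\alpha V^r=a+(1-\eta+o(1))\mu\Delta$. By Proposition \ref{band}, the mean squared contribution of $|u|\le V$ is at most $CU^2e^{-2a-cN}$ for either loss. This is negligible since $\mu\Delta=o(N)$.

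For $\hat f_n$ the same argument applies with $V=U$. By (\ref{U}), the stochastic term is then at most $U^C\exp(-2a-(\log\log n)^2)=o(\psi_n^2)$.
\end{proof}

\section{Minimax lower bounds and the critical exponent}

No estimator can make use of a wider band.

\begin{theorem}\label{lower}
For both risks,
\[
\inf_{T_n}R_n(T_n)\ge(1-L_0/L)\,\psi_n^2\exp\{-2\mu\Delta+o(1+\mu\Delta)\},
\]
where the infimum is over all estimators.
\end{theorem}

The proof occupies Section 5. Letting $\eta\to0$ in Theorem \ref{upper}, we arrive at our main result.

\begin{theorem}\label{main}
Assume (N1) or (N2), and (\ref{standing}). The following hold for the $\LL_2$-risk and for the risk at any fixed point.
\begin{itemize}
\item[(i)] If $q<q_*$, then $\inf_{T_n}R_n(T_n)\sim R_n(\hat f_n)\sim(1-L_0/L)\psi_n^2$.
\item[(ii)] If $q\ge q_*$, then, with $D$ given by (\ref{Delta}),
\[
\log\frac{(1-L_0/L)\psi_n^2}{\inf_{T_n}R_n(T_n)}\ \sim\ 2D\alpha r\lambda(\beta s)^{q-1}\Big(\frac{\log n}{2\beta}\Big)^{\{q(s-1)-(s-r)\}/s}.
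\]
\end{itemize}
\end{theorem}

The right side in (ii) is equivalent to $2\mu\Delta$, and its exponent is nonnegative. The exponent vanishes when $q=q_*=(s-r)/(s-1)$, and then (ii) gives the exact constant of the minimax risk. Otherwise the risk is smaller than $\psi_n^2$ by more than any power of $\log n$, and (ii) identifies the leading term of the logarithm of this gain.

Integration by parts makes $D$ explicit:
\[
D=2q\int_{\nu^{1/q}}^\infty\frac{t^{q-1}dt}{e^{\pi t}-1}+2\theta q\int_0^\infty\frac{t^{q-1}dt}{e^{\pi t}+1}.
\]
In terms of the Riemann zeta function,
\[
D=\frac{\Gamma(q+1)\zeta(q)}{\pi^q}\times\begin{cases}1-2^{1-q}&\text{under (N1), } q<r,\\ 3-2^{1-q}&\text{under (N1), } q>r,\\ 2&\text{under (N2), } q(s-1)>r,\end{cases}
\]
where the first line is read as $D=(\log2)/\pi$ at $q=1$.

For normal noise, then, the rate $\psi_n$ is optimal exactly when $q+r\le2$. Densities that are analytic in a strip and have an exponential moment, such as the logistic density, correspond to the point $r=q=1$ of the critical line. There $\nu=\alpha/(2\beta\lambda)$ and $\pi D=\log2-2\log(1-e^{-\pi\nu})$, so the minimax $\LL_2$-risk is equivalent to
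\[
(L-L_0)\left[\frac{\big(1-e^{-\pi\alpha/(2\beta\lambda)}\big)^2}{2}\right]^{2\alpha\lambda/\pi}\exp\left(-2\alpha\sqrt{\frac{\log n}{2\beta}}+\frac{\alpha^2}\beta\right).
\]

Under (N2) with $s>1$ the nature of the transition changes at $r=s/2$. For $r\le s/2$ only the constant is affected at $q=q_*$. For $r>s/2$ the transition is abrupt: the rate is unchanged for every $q<q_*$, while at $q=q_*$ the logarithm of the gain is already of order $(\log n)^{2r/s-1}$.

The estimator (\ref{est}) weights the observations according to their position. In $\LL_2$ this cannot be avoided by a better choice of kernel.

\begin{proposition}\label{kernel}
Let $T_n(x)=n^{-1}\sum_jK_n(x-Y_j)$ with arbitrary nonrandom $K_n\in\LL_2(\R)$. Then its $\LL_2$-risk satisfies
\[
R_n(T_n)\ge(1-L_0/L+o(1))\varphi_n^2(\LL_2).
\]
In particular, some estimator of this form is asymptotically minimax in $\LL_2$ if and only if $q<q_*$.
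\end{proposition}

The proof is in Section 5.3. We do not determine the risk for $q(s-1)\ge s$, and we do not consider adaptation to $\alpha,r,\lambda,q$.

\section{Proof of Theorem \ref{lower}}

\subsection{Scheme of the proof and construction of the hypotheses}

We use the following consequence of Lemma 4 of Butucea and Tsybakov (2004). Let $d$ be the pointwise or the $\LL_2$-distance. If $f_{n1},f_{n2}\in\F$ and $n\chi^2(f_{n1}*f^\e,f_{n2}*f^\e)\to0$, then
\begin{equation}\label{two}
\inf_{T_n}R_n(T_n)\ge(1+o(1))\,d^2(f_{n1},f_{n2})/4 .
\end{equation}

Fix $\eta\in(0,1)$ such that $L_1=L-L_0-2\eta>0$. From now on
\[
B=\Delta+1/\mu,\qquad V=U+\Delta+2\eta B .
\]
Then $V\sim U$, $\mu B=1+\mu\Delta=o(a)$, and
\begin{equation}\label{V}
\alpha V^r=a+\mu\Delta+(2\eta+o(1))\mu B .
\end{equation}

The hypotheses will differ by a wave of frequency $V$, localized by an entire function $Q=Q_n$ with $Q(0)=1$. Write $S(y)=\sup_x|Q(x+iy)|$. We need the following properties, for some $\lambda'>\lambda$ and all large $n$.
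\begin{itemize}
\item[(Q1)] $|Q(x)|\le\exp\{(1-c)a-\lambda'|x|^q\}$ on $\R$.
\item[(Q2)] $|Q(x+iy)|\le U^C(1+|x|)^{-6}\exp\{\kappa(\Delta+\eta B)-\theta\lambda'|x|^q\}$, where $y=\kappa$ if $s>1$ and $y\in\{0,2\beta\}$ if $s\le1$.
\item[(Q3)] For each fixed $K$, uniformly in $|x|,|y|\le K\mu$, we have $\log S(y)\le o(\mu B)$ and $\log|Q(x)|\ge-o(\mu B)$.
\item[(Q4)] $\log S(y)\le C|y|^\rho+o(U^{\rho'})$ uniformly in $y\in\R$.
\end{itemize}
We first show that localization costs nothing at scales below $U^{r/q}$.

\begin{lemma}\label{flat}
Let $0<\sigma<r/q$. There are entire functions $Q$ with $Q(0)=1$ that satisfy (Q1) and (Q4), tend to $1$ uniformly on $[-U^\sigma,U^\sigma]$, and obey
\[
|Q(x+iy)|\le\min\{1+o(1),\ U^C(1+|x|)^{-6}\},\qquad x\in\R,\ |y|\le U^\sigma .
\]
\end{lemma}

\begin{proof}
Choose $\sigma'\in(\sigma,r/q)$ and an integer $k\ge\rho/2$ with $2k(\sigma'-\sigma)>q\sigma'$. Put
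\[
\ell=U^{\sigma'},\quad m=\lceil\ell^q\rceil,\quad P=1-(1-\omega)^k,\quad Q(z)=P(z/\ell)^m .
\]
We have $|P(t+iy)|\le Ce^{-c|t|^\rho}$ for $|y|\le1$. In particular $|P(t)|\le Ce^{-2\lambda|t|^q}$, which gives (Q1) since $m=o(a)$. Also $P(z)=1-c_0z^{2k}+O(|z|^{2k+1})$ with $c_0>0$, and $0\le P(t)<1$ for $t\ne0$. Lemma \ref{growth} yields
\[
\log S(y)\le Cm\min\{(y/\ell)^{2k},|y/\ell|^\rho\}.
\]
This proves (Q4). Since $m(U^\sigma/\ell)^{2k}\to0$, we also get $S(y)\le1+o(1)$ and $Q(x)\to1$ in the stated ranges. For the polynomial bound, use the decay of one factor $P$ and bound the product of the others by $1+o(1)$.
\end{proof}

\begin{lemma}\label{packet}
There are entire functions $Q$ with $Q(0)=1$ satisfying (Q1)--(Q4).
\end{lemma}

\begin{proof}
1. \emph{The case $q\ge q_*$, $\nu>0$.} For a small $\delta>0$ let $\nu_\delta$ equal $\delta$, $(1-\delta)\nu$ or $1/\delta$ according as $\nu=0$, $0<\nu<\infty$ or $\nu=\infty$. (The first value is for use in step 2.) Put $\lambda'=(1+\delta)\lambda$ and
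\[
v_0(t)=((1+\delta)|t|^q-\nu_\delta)_+,\qquad v_1(t)=(\theta(1+\delta)+\delta)|t|^q .
\]
By dominated convergence, $D(v)+\delta\le(1+\eta/2)D$ for small $\delta$. Take $P$ from Lemma \ref{outer} and let $Q_1(z)=P(z/\kappa)^{\lceil N\rceil}$. Since $DN=\kappa\Delta$,
\begin{align*}
|Q_1(x)|&\le\exp\{-(\lambda'|x|^q-\nu_\delta N)_+\},\\
|Q_1(x+i\kappa)|&\le C\exp\{(1+\eta/2)\kappa\Delta-(\theta\lambda'+\delta\lambda)|x|^q\},\\
\log|Q_1(x+iy)|&\le CN\{(y/\kappa)^2+|y/\kappa|^\rho\},
\end{align*}
and $\log|Q_1(x)|\ge-CN(x/\kappa)^2$ for $|x|\le c\kappa$. We have $N\mu^2/\kappa^2=o(\mu\Delta)$, $N=o(U^s)$ and $\kappa^\rho\asymp U^s$. So $Q_1$ satisfies (Q2)--(Q4). If $\nu>0$, then $\nu_\delta N\le(1-\delta/2)a$ for large $n$, and $Q=Q_1$ satisfies (Q1) too.

2. \emph{The case $q\ge q_*$, $\nu=0$.} Now $q>1$ and $a=o(N)$. We supply the missing decay near the origin by a product of sinc functions, a device of Ingham (1934). Define $\ell_0$ by $\lambda'\ell_0^q=\delta N$, put $\ell_j=2^{-j}\ell_0$, and let $J$ be the first index with $\lambda'\ell_J^q\le a/2$. Set
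\[
Q_2(z)=\prod_{j=0}^J\Big(\frac{\sin(z/\ell_j)}{z/\ell_j}\Big)^{m_j},\qquad m_j=\Big\lceil\frac{2^{q+1}\lambda\ell_j^q}{\log(1/\sin1)}\Big\rceil .
\]
For real $|x|\ge\ell_j$ the $j$th factor has modulus at most $\exp(-\lambda'(2\ell_j)^q)$. Considering each dyadic interval in turn, we get
\[
|Q_2(x)|\le\exp\{a/2-\min(\lambda'|x|^q,\delta N)\}.
\]
Thus $Q=Q_1Q_2$ satisfies (Q1).

Since $q>1$, we have $\sum_jm_j/\ell_j\le C\ell_0^{q-1}\le C\delta^{1-1/q}\kappa^{q-1}$ with $C$ independent of $\delta$. For small $\delta$ this is at most $\eta\Delta/2$. Further, $\ell_J\asymp U^{r/q}$ and $q(r-1)<r$ by (\ref{standing}), so $\mu=o(\ell_J)$ and $\mu^2\sum_jm_j/\ell_j^2=o(\mu\Delta)$. Now use
\[
\Big|\frac{\sin(x+iy)}{x+iy}\Big|\le\min(e^{|y|},e^{y^2/6}),\qquad\frac{\sin x}x\ge e^{-x^2}\quad(|x|\le1).
\]
The quadratic bounds give (Q3). The bound $|Q_2(x+iy)|\le e^{\eta\Delta|y|/2}$ gives (Q2), and also (Q4) because $\Delta|y|\le CN(1+|y/\kappa|^\rho)$.

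3. \emph{The case $q<q_*$, with $s>1$ and $q_*=(s-r)/(s-1)$.} Apply steps 1 and 2 with $(q_*,\lambda_1,\eta/4)$ in place of $(q,\lambda,\eta)$. For the corresponding shift $\Delta_1$, the product $\mu\Delta_1$ does not depend on $n$. It tends to $0$ with $\lambda_1$, since $D$ is nondecreasing in $\lambda_1$. Choose $\lambda_1$ with $\mu\Delta_1\le\eta/4$. Then $\Delta_1+(\eta/4)(\Delta_1+1/\mu)\le\eta/\mu=\eta B$. As $\lambda_1|x|^{q_*}\ge2\lambda|x|^q-C$, the resulting $Q$ has the required properties with $\lambda'=2\lambda$.

4. In all remaining cases (N2) holds and $q(s-1)<r$. Apply Lemma \ref{flat} with $\sigma>(s-1)_+$.
\end{proof}

Fix $T>0$, write $I_j=\int_0^Te^{-jt}dt$, and define
\[
A(z)=\int_0^Te^{-2t+itz/\mu}dt,\qquad G=AQ,\qquad H^+(z)=e^{iVz}G(z).
\]
Note that $|A|\le1$ in the closed upper half-plane. With $S_*=\sup_{|y|\le2\mu}S(y)\ge1$, the perturbation is
\begin{equation}\label{H}
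H(x)=2\tau\Re H^+(x),\qquad\tau^2=\frac{L_1e^{-2\alpha V^r}}{4\pi\mu I_2S_*^2}.
\end{equation}
Take $\lambda''\in(\lambda,\lambda')$ and the density $f_0$ of Lemma \ref{class}(iii). The hypotheses are
\[
f_{n1},f_{n2}=f_0\pm\Big(H-f_0\int H\Big).
\]

\begin{lemma}\label{member}
Suppose only that $Q(0)=1$, that (Q1) and (Q4) hold, and that $U\le V\sim U$. Then $\sup|H|/f_0\to0$. For large $n$, the functions $f_{n1},f_{n2}$ belong to $\F$, and
\begin{equation}\label{H2}
\|H\|_2\ge\sqrt2\,\tau\big(\|G\|_2-e^{-cU^{\rho'}}\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\tau\le U^Ce^{-a}$, property (Q1) gives $|H|\le U^Ce^{-ca}f_0$. So $f_{nj}=(1+o(1))f_0$ uniformly, and these functions are densities satisfying the moment bound.

Plancherel's formula on $\Gamma_y$ gives, for every real $y$,
\begin{equation}\label{planch}
\frac1{2\pi}\int|\Phi^G(\xi)|^2e^{-2\xi y}d\xi\le2\pi\mu S(y)^2\int_0^Te^{-4t-2ty/\mu}dt .
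\end{equation}
Fix a small $\delta>0$. On an interval $\Xi\le\pm\xi\le2\Xi$ with $\Xi\ge\delta U$, apply (\ref{planch}) with $y=\mp c_1\Xi^{\rho'-1}$. By (Q4) and $1/\mu=o(U)$, the integral of $|\Phi^G|^2$ over this interval is at most $\exp\{(-2c_1+Cc_1^\rho+o(1))\Xi^{\rho'}\}$. Take $c_1$ small and sum over dyadic $\Xi$. As $\rho'>r$, we find
\begin{equation}\label{tail}
\int_{|\xi|>\delta U}|\Phi^G(\xi)|^2e^{2\alpha|V+\xi|^r}d\xi\le e^{-cU^{\rho'}}.
\end{equation}
For $|\xi|\le\delta U$ and large $n$ we have $\alpha|V+\xi|^r\le\alpha V^r+\mu\xi+C\delta\mu|\xi|$, with $C$ independent of $\delta$. By convexity of the exponential,
\[
e^{2\alpha|V+\xi|^r}\le e^{2\alpha V^r}\big\{e^{2\mu\xi}+2C\delta(e^{\mu\xi}+e^{3\mu\xi})\big\}.
\]
Apply (\ref{planch}) with $y=-\mu,-\mu/2,-3\mu/2$. Since $\delta$ is arbitrary,
\[
\|H^+\|_*^2\le(1+o(1))\,2\pi\mu I_2S_*^2e^{2\alpha V^r}.
\]

Now $|\Phi^H|$ is even and $\Phi^H(u)=\tau\Phi^G(u-V)+\tau\overline{\Phi^G(-u-V)}$. The first term on $u<0$ and the second on $u>0$ are controlled by (\ref{tail}). This proves (\ref{H2}) and $\|H\|_*^2\le L_1+o(1)$. Moreover $\sup|\Phi^H|\le\|H\|_1\to0$, so $H$ tends weakly to $0$ in the Hilbert space with norm $\|\cdot\|_*$. Therefore
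\[
\|f_{nj}\|_*^2=\|f_0\|_*^2+\|H\|_*^2+o(1)\le L-\eta+o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{chi}
With $Q$ from Lemma \ref{packet}, $n\chi^2(f_{n1}*f^\e,f_{n2}*f^\e)\to0$ and $\int H=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\mathcal J=\int|H^+*f^\e|^2/(f_0*f^\e)$. By the Cauchy--Schwarz inequality $(\int H)^2\le4\tau^2\mathcal J$. Since $f_{nj}\ge f_0/2$, the divergence is also at most $C\tau^2\mathcal J$. We shall prove that
\begin{equation}\label{J}
\mathcal J\le U^C\exp(-2\beta U^s-\eta\kappa/\mu).
\end{equation}
This suffices, because (\ref{U}) then gives $n\tau^2\mathcal J\le U^C\exp((\log\log n)^2-\eta\kappa/\mu)$, and $\kappa/\mu\asymp(\log n)^{1-r/s}$.

Under (N1), $|f^\e(x-i\kappa)|=e^{\beta U^2}f^\e(x)$ and $\kappa U=2\beta U^2$. Move the convolution integral to $\Gamma_\kappa$, and use (Q2) and $f_0\ge ce^{-\lambda'|x|^q}$. With $w(x)=(1+|x|)^{-6}$ we get
\[
|H^+*f^\e|\le e^{-\beta U^2-\kappa(V-U)}\,|Q(\cdot+i\kappa)|*f^\e\le U^Ce^{-\beta U^2-\eta\kappa B}\,(w\sqrt{f_0})*f^\e .
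\]
Since $((w\sqrt{f_0})*f^\e)^2\le(w^2*f^\e)(f_0*f^\e)$, inequality (\ref{J}) follows.

Under (N2), write
\[
\Phi^{H^+}(u)=e^{-(V-u)y}\int G(x+iy)e^{i(V-u)x}dx,\qquad Z(u)=e^{-\beta|u|^s}\max_{0\le j\le4}|(\Phi^{H^+})^{(j)}(u)| .
\]
Property (Q2) gives
\[
Z(u)\le U^C\begin{cases}\exp\{-\eta\kappa B+\kappa(u-U)-\beta|u|^s\},&s>1,\\ \exp\{\eta\kappa/\mu-2\beta(V-u)_+-\beta|u|^s\},&s\le1.\end{cases}
\]
For $s>1$, convexity yields $\kappa(u-U)-\beta|u|^s\le-\beta U^s$. For $s\le1$ and $V\ge1$ we have $V^s-|u|^s\le(V-u)_+$, and $\beta V^s=\beta U^s+(2+o(1))\eta\kappa/\mu$. In both cases
\[
Z(u)\le U^C\exp\{-\beta U^s-\eta\kappa/(2\mu)\},
\]
and for $|u|\ge CU$ the same bound holds with an extra factor $e^{-\beta|u|^s/4}$.

Split $H^+=H_1+H_2$, where $\Phi^{H_1}$ is the product of $\Phi^{H^+}$ and a fixed smooth compactly supported function equal to $1$ on $[-2u_0,2u_0]$. Four integrations by parts give $|H_1(x)|\le C(1+|x|)^{-4}\sup Z$, whence $|H_1*f^\e(x)|\le C(1+|x|)^{-p}\sup Z$. Plancherel's formula gives
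\[
\int(1+x^4)|H_2*f^\e(x)|^2dx\le C\int(1+|u|)^{2\gamma}Z^2(u)du .
\]
Since $f_0*f^\e(x)\ge c(1+|x|)^{-p}$ and $1<p\le4$, these two bounds prove (\ref{J}).
\end{proof}

\subsection{The pointwise bound}

By (\ref{tri}), every translate of $f_0$ is bounded below by a multiple of $e^{-\lambda'|x|^q}$. Hence Lemmas \ref{member} and \ref{chi} remain true when $H$ is translated by a fixed amount, and it is enough to treat $x=0$. From (\ref{H}), (Q3) and (\ref{V}),
\[
H(0)^2=4\tau^2I_2^2=(1-e^{-2T})\frac{L_1}{2\pi\mu}\exp\{-2a-2\mu\Delta-(4\eta+o(1))\mu B\}.
\]
This quantity is $n^{-o(1)}$, so the term $f_0\int H$ is negligible. By (\ref{two}), the minimax risk is at least $(1+o(1))H(0)^2$. Recall that $\mu B=1+\mu\Delta$. As $T$ is arbitrarily large and $\eta$ arbitrarily small, the pointwise statement of Theorem \ref{lower} follows. \hfill$\Box$

\subsection{The bounds in $\LL_2$}

Since $\|A\|_2^2=2\pi\mu I_4$, there is a fixed $K$ with $\int_{|x|\le K\mu}|A|^2\ge(1-\eta)2\pi\mu I_4$. Use (Q3) on this interval, together with (\ref{H2}), $\mu B=o(U^{\rho'})$ and $I_4\ge e^{-2T}I_2$. We obtain
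\begin{equation}\label{L2}
\|H\|_2^2\ge(1-\eta)e^{-2T}L_1\exp\{-2\alpha V^r-o(\mu B)\}.
\end{equation}
The term $f_0\int H$ is again negligible. Apply (\ref{two}) and (\ref{V}), and take both $T$ and $\eta$ arbitrarily small. This completes the proof of Theorem \ref{lower}. \hfill$\Box$

\begin{proof}[Proof of Proposition \ref{kernel}]
We need only consider those $n$ for which $R_n(T_n)\le Le^{-2a}$. Put $\Lambda=\Phi^{K_n}\Phi^\e$ and $V_1=U+\eta/\mu$. The integrated variance of $T_n$ is $(2\pi n)^{-1}\int|\Phi^{K_n}|^2(1-|\Phi^f\Phi^\e|^2)$. Hence, by (\ref{U}),
\begin{equation}\label{mult}
\int_{|u|>V_1}|\Lambda|^2\le U^Cne^{-2a-2\beta V_1^s}\le e^{-c\kappa/\mu}.
\end{equation}
Construct $H$ with $V=U+2\eta/\mu$ and with $Q$ from Lemma \ref{flat}, where $(r-1)_+<\sigma<r/q$. Lemma \ref{member} applies, and (\ref{L2}) holds with $o(1)$ in place of $o(\mu B)$. Also $\|H\|_1\le U^Ce^{-a}$. The larger of the squared biases at $f_{n1}$ and $f_{n2}$ is at least
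\[
\frac1{2\pi}\int_{|u|>V_1}|1-\Lambda|^2\,\Big|\Phi^H-\Phi^{f_0}\int H\Big|^2 .
\]
Each of the following three changes alters the square root of this expression by $o(e^{-a})$. We may delete $\Lambda$, by (\ref{mult}) and the bound on $\|H\|_1$. We may delete $\Phi^{f_0}\int H$, since $\|f_0\|_*<\infty$ and $\int H\to0$. Finally we may integrate over all of $\R$, because (\ref{planch}) with $y=K\mu$ gives $\int_{|u|\le V_1}|\Phi^H|^2\le Ce^{-2\eta K}e^{-2a}$ for every fixed $K$ and large $n$. Thus
\[
R_n(T_n)\ge(1+o(1))\|H\|_2^2\ge(1-\eta+o(1))e^{-2T-4\eta}L_1e^{-2a}.
\]
Let $T,\eta\to0$. The last assertion of the proposition follows from Theorem \ref{main}.
\end{proof}

\section{Appendix}

\begin{lemma}\label{omega}
For every $\rho\ge2$ there is a function $\omega$ with the properties listed in Section 2.
\end{lemma}

\begin{proof}
There is a nonzero entire function $\phi$ satisfying the first bound in (\ref{om}). This is the nontriviality of the space $S_{1/\rho}^{1-1/\rho}$, see Gelfand and Shilov (1968), Chapter IV, \S\S7--8. Put $\phi_1(z)=\phi(z)\overline{\phi(\bar z)}$ and
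\[
\omega(z)=\|\phi_1\|_2^{-2}\int\phi_1(z+t)\phi_1(t)dt .
\]
This function is even, is nonnegative on $\R$, and satisfies a bound of the same form. The Cauchy--Schwarz inequality gives $\omega(t)<1$ for $t\ne0$, and $\omega''(0)=-\|\phi_1'\|_2^2/\|\phi_1\|_2^2<0$. The bound on $\Phi^\omega(u)$ follows by moving the Fourier integral to the line $y=-c\,\mathrm{sign}(u)|u|^{\rho'-1}$ with $c$ small.
\end{proof}

\begin{lemma}\label{class}
\begin{itemize}
\item[(i)] $L_0<\infty$, and $L_0\to0$ as $M\to\infty$.
\item[(ii)] $\sup_{f\in\F}(2\pi)^{-1}\int_{|u|>V}|\Phi^f|^2e^{2\alpha|u|^r}du\le L-L_0+o(1)$ as $V\to\infty$.
\item[(iii)] For $\eta>0$ and $\lambda''>\lambda$ there is a density $f_0\ge ce^{-\lambda''|x|^q}$ such that $\|f_0\|_*^2<L_0+\eta$ and $\int e^{\lambda|x|^q}f_0<M$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (\ref{om}), each $\omega_b$ has finite norm and finite exponential moment. The moment tends to $1$ as $b\to0$, and the norm tends to $0$ as $b\to\infty$.

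(ii) Otherwise there are $c>0$, $f_k\in\F$ and $V_k\to\infty$ such that the frequencies $|u|\le V_k$ contribute at most $L_0-c$ to $\|f_k\|_*^2$. By tightness, a subsequence converges weakly to a probability measure, which satisfies the moment bound. By Fatou's lemma its characteristic function has squared weighted norm at most $L_0-c$. The measure thus has a density, and this contradicts the definition of $L_0$.

(iii) Mix three densities with weights $1-\delta-\delta'$, $\delta$ and $\delta'$. The first nearly attains $L_0$. The second is $\omega_b$ with moment less than $M$. The third is the convolution of $\omega_1$ with the density proportional to $e^{-\lambda_1|x|^q}$, where $\lambda<\lambda_1<\lambda''$. By (\ref{tri}) and (\ref{om}), it has finite norm and moment and is at least $ce^{-\lambda''|x|^q}$. Choose first $\delta$ and then $\delta'$ small enough.
\end{proof}

\begin{lemma}\label{growth}
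Let $P$ be entire, with $|P(t+iy)|\le Ce^{C|y|^\rho}$ and $\sup_{|t|\ge t_1}|P(t)|<1$ for every $t_1>0$. Suppose that $P(z)=1-c_0z^{2k}+O(|z|^{2k+1})$ near $0$, with $c_0>0$. Then $\sup_t\log|P(t+iy)|$ is at most $Cy^{2k}$ for $|y|\le1$ and at most $C|y|^\rho$ for $|y|\ge1$.
\end{lemma}

\begin{proof}
Young's inequality gives $\Re(t+iy)^{2k}\ge t^{2k}/2-Cy^{2k}$. So $\log|P(t+iy)|\le Cy^{2k}$ in a small square $|t|,|y|\le t_1$. By Cauchy's estimate $P'$ is bounded in the strip $|y|\le1$. Hence $|P(t+iy)|\le1$ for $|t|\ge t_1$ and $|y|\le y_1$, for some $y_1\in(0,t_1)$. For $|y|\ge y_1$ the growth assumption suffices.
\end{proof}

\begin{lemma}\label{outer}
Let $v$ be admissible, with $v_0=0$ near $0$, and let $\delta>0$. There is an entire function $P$ with $P(0)=1$ and $P'(0)=0$ such that, for all real $t,y$,
\[
|P(t)|\le e^{-v_0(t)},\qquad|P(t+i)|\le e^{D(v)+\delta-v_1(t)},\qquad|P(t+iy)|\le e^{C(y^2+|y|^\rho)}.
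\]
\end{lemma}

\begin{proof}
By reflection, $F_v$ extends analytically to a neighbourhood of $0$, with $F_v(0)=0$. Dominated convergence gives $h_v(iy)/y\to D(v)$, so $F_v'(0)=-iD(v)$. Choose $\delta_1>0$ with $\sup_t|\omega(\delta_1(t+i))|\le e^{\delta/2}$, and put
\[
W(z)=e^{-F_v(z)}\omega(\delta_1z),\qquad W_b(z)=\int_\R\omega_b(z-t)W(t)dt,\quad0<b\le1 .
\]
The function $W$ is bounded and analytic in the strip. The function $W_b$ is entire, satisfies the growth assumption of Lemma \ref{growth}, and has the symmetry $W_b(-\bar z)=\overline{W_b(z)}$. A shift of contour shows that $W_b(\cdot+i)=\omega_b*W(\cdot+i)$.

As $b\to0$, uniformly in $t\in\R$,
\begin{equation}\label{Wb}
e^{v_0(t)}|W_b(t)|\le\omega(\delta_1t)+o(1),\qquad e^{v_1(t)}|W_b(t+i)|\le e^{\delta/2}+o(1).
\end{equation}
On compact sets this follows from the continuity of $|W|$ on the two boundary lines. For large $|t|$ it holds because $W_b(t)$ and $W_b(t+i)$ are $O(e^{-c|t|^\rho})$ uniformly in $b$, while $\rho>q$. In addition, $W_b\to W$ in $C^2$ on a real neighbourhood of $0$.

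By symmetry, $W_b'(0)/W_b(0)=id_b$ with $d_b$ real, and $d_b\to D(v)$. Define
\[
P(z)=e^{-id_bz}W_b(z)/W_b(0).
\]
Then $P(0)=1$, $P'(0)=0$ and $P''(0)$ is real. Near $0$, the even function $\log|P(t)|$ converges in $C^2$ to $\log\omega(\delta_1t)$. So for small $b$ we have $P''(0)<0$ and $|P(t)|\le e^{-ct^2}$ on a fixed interval around $0$ on which $v_0=0$. Outside this interval, (\ref{Wb}) gives $|P(t)|\le(1-c)e^{-v_0(t)}$. It also gives the required bound on the upper line, where $|e^{-id_bz}|=e^{d_b}$. Fix such a $b$ and apply Lemma \ref{growth} with $k=1$ to obtain the last inequality.
\end{proof}

\end{document}
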